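# A SHORT PROOF OF A BERRY-ESSEEN TYPE BOUND FOR A REGRESSION ESTIMATOR WITH LINEAR PROCESS ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider fixed design regression whose errors form a linear process with absolutely summable coefficients and identically distributed, negatively associated innovations having $2+\delta$ moments. Under conditions on the weights, the coefficients and the covariances, Liang and Li (2008) obtained a Berry-Esseen type bound for the weighted regression estimator. We give a short proof of their theorem under the same hypotheses. It runs Newman's telescoping argument in a random order, and the only result it quotes is Esseen's smoothing inequality. The proof also gives a sharper bound. With third moments, weights of size $O(n^{-1})$ and summable covariance tails, the rate is $O(n^{-1/3}(\log n)^{1/3})$.

## 1. Introduction

Consider observations

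$$Y_{ni}=g(x_{ni})+\epsilon_{ni},\qquad i=1,\dots,n,\tag{1.1}$$

of an unknown function $g$ on a set $A$, taken at nonrandom points $x_{ni}$ with errors $\epsilon_{ni}$. Given real weights $w_{ni}=w_{ni}(x)$, one estimates $g(x)$ by

$$g_n(x)=\sum_{i=1}^n w_{ni}Y_{ni},\qquad x\in A.\tag{1.2}$$

Asymptotic normality of (1.2) was proved by Roussas et al. [12] for strongly mixing errors and by Tran et al. [14] for linear time series. Yang [17] obtained rates for negatively associated errors. Liang and Li [7] treated the following error structure.

**(A1)** For every $n$, the vector $(\epsilon_{n1},\dots,\epsilon_{nn})$ is distributed as $(V_1,\dots,V_n)$, where $V_t=\sum_{j\in\mathbb Z}\psi_je_{t-j}$. The real coefficients satisfy $\sum_j|\psi_j|<\infty$, and the $e_l$ are centered, identically distributed and negatively associated.

Recall from Joag-Dev and Proschan [6] that $\{e_l\}$ is *negatively associated* (NA) if

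$$\operatorname{Cov}\big(f_1(e_i,\,i\in I),\,f_2(e_j,\,j\in J)\big)\le0$$

for all disjoint finite sets $I,J$ and all coordinatewise nondecreasing $f_1,f_2$ for which the covariance exists.

A basic tool for such variables is Newman's inequality [9, 10], which compares the characteristic function of a sum with the product of those of its blocks. For positively associated sequences, rates in the central limit theorem were given by Wood [16] and Birkel [1]. Birkel obtained $O(n^{-1/2}\log^2n)$ under third moments and exponential decay of covariances. Louhichi [8] treated power decay by Lindeberg's method. For bounded NA summands, Wiroonsri [15] used Stein's method to bound the Wasserstein distance linearly in the off-diagonal covariances. For model (1.1), Ding et al. [4] studied linear processes with linearly negative quadrant dependent innovations and obtained the rate $O(n^{-1/6})$.

In this paper we give a simpler proof of the main theorem of [7]. The original proof truncates the linear process and divides it into large blocks, small blocks and a remainder. The last two are removed by a second truncation and an exponential inequality. The large blocks are compared with independent copies, to which the Berry-Esseen theorem is applied.

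Here the blocks are adjacent and nothing is removed. If $\theta$ is the total absolute covariance between blocks, Newman's inequality has error $C\theta t^2$. This gives only $\theta^{1/3}$ in the Kolmogorov distance, which is too weak for adjacent blocks. But the telescoping sum behind the inequality can be formed in any order. Averaging over the order improves the error to $C\theta\min(t^2,1)$ on the relevant range of $t$, and this gives $\theta\log(1/\theta)$.

Two earlier ideas lie behind this step. The use of already replaced summands to damp later errors is familiar from Lindeberg's method, as in Bolthausen [2]. Averaging over the order of replacement was used for independent vectors by Deng and Zhang [3]; see also Zhilova [18]. We are not aware of an earlier application to Newman's inequality.

Section 2 states the result and Section 3 states three lemmas. The theorem is deduced from them in Section 4, and they are proved in Section 5.

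Throughout, $C$ is a positive constant that does not depend on $n$ and may differ between occurrences. We write $\|X\|_r=(E|X|^r)^{1/r}$ and $\Delta(X)=\sup_y|P(X\le y)-\Phi(y)|$, where $\Phi$ is the standard normal distribution function. Limits refer to $n\to\infty$, and $n$ is assumed large.

## 2. The main result

Fix $x\in A$ and put

$$\sigma_n^2=\operatorname{Var}g_n(x),\qquad w_n=\max_{1\le i\le n}|w_{ni}|,\qquad u(k)=\sup_{j\ge1}\sum_{i\ge1:\,|i-j|\ge k}|\operatorname{Cov}(e_i,e_j)|.$$

The remaining assumptions of [7] are as follows.

**(A2)** $\sigma_n>0$, $\ \sum_{i=1}^n|w_{ni}|\le C$ and $w_n\le C\sigma_n^2$.

**(A3)** The positive integers $p=p(n)$ and $q=q(n)$ satisfy $p+q\le3n$ and $q/p\le C$ for large $n$. Moreover, $u(q)$ and

$$\gamma_{1n}=nqp^{-1}w_n,\qquad\gamma_{2n}=pw_n,\qquad\gamma_{3n}=n\Big(\sum_{|j|>n}|\psi_j|\Big)^2$$

all tend to $0$.

Let $S_n=\sigma_n^{-1}\{g_n(x)-Eg_n(x)\}$.

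**Theorem 2.1.** *Assume* (A1)–(A3) *and $E|e_0|^{2+\delta}<\infty$ for some $\delta>0$. Put*

$$\alpha=\min(\delta,1),\qquad b_n=\frac1p\sum_{k=1}^pu(k)+(w_n\log n)^{1/2}.$$

*Then $b_n\to0$ and*

$$\Delta(S_n)=O\big(\gamma_{2n}^{\alpha/2}+b_n\log(1/b_n)\big).\tag{2.1}$$

*In particular, $\Delta(S_n)=O(a_n)$, where*

$$\begin{aligned}a_n={}&(\gamma_{1n}^{1/2}+\gamma_{2n}^{1/2})(\log n)^{1/2}+\gamma_{2n}^{\delta/2}+\gamma_{3n}^{1/3}+u^{1/3}(q)+n^{-1}\\&+\big((nqp^{-1})^{-\delta/2}+p^{-\delta/2}\big)(\log n)^{(\delta-2)/2}.\end{aligned}$$

**Corollary 2.1.** *Assume* (A1), (A2), *$E|e_0|^3<\infty$, $w_n=O(n^{-1})$, $\gamma_{3n}\to0$ and $\sum_{k\ge1}u(k)<\infty$. Then*

$$\Delta(S_n)=O\big(n^{-1/3}(\log n)^{1/3}\big).$$

**Remark 2.1.** (a) The bound $\Delta(S_n)=O(a_n)$ is Theorem 2.1 of [7]. The statement there carries the further condition $a_n\to0$, which we do not need.

(b) In [7] the supremum defining $u$ is over $j\ge1$, and the range of $i$ is not specified. Letting either index range over $\mathbb Z$ can only increase $u$, so Theorem 2.1 covers those readings too.

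(c) Corollary 2.1 of [7] gives the rate $O(n^{-1/4}(\log n)^{3/4})$. In place of our last two conditions, it assumes the stronger ones $\sum_{|j|>n}|\psi_j|=O(n^{-7/8}(\log n)^{9/8})$ and $u(n)=O(n^{9/4}e^{-3n/4})$. We do not claim that our rate is optimal.

## 3. Some preliminary lemmas

From now on, (A1) holds and $E|e_0|^r<\infty$, where $r=2+\alpha\in(2,3]$. For an absolutely summable real sequence $(c_l)_{l\in\mathbb Z}$ and a set $I\subset\mathbb Z$, write

$$S(I)=\sum_{l\in I}c_le_l,\qquad S^*(I)=\sum_{l\in I}|c_l|e_l,\qquad Q(I)=\sum_{l\in I}c_l^2.$$

The random series converge absolutely in $L^r$. Distinct innovations have nonpositive covariance, so for disjoint $I,J$,

$$\Gamma(I,J):=\sum_{i\in I,\,j\in J}|c_ic_j\operatorname{Cov}(e_i,e_j)|=-\operatorname{Cov}\big(S^*(I),S^*(J)\big).\tag{3.1}$$

The first two lemmas hold for every such sequence $(c_l)$.

**Lemma 3.1.** *For every $I\subset\mathbb Z$, we have $\|S(I)\|_r\le\sqrt6\,\|e_0\|_r\,Q(I)^{1/2}$.*

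**Lemma 3.2.** *Suppose that $ES(\mathbb Z)^2=1$. Let $B_0,\dots,B_M$ be a partition of $\mathbb Z$, and let $\theta\in(0,1/2]$ satisfy $\sum_m\Gamma(B_m,B_m^c)\le\theta$. Put $L=\sum_mE|S(B_m)|^r$. Then, with an absolute constant $C$,*

$$\Delta(S(\mathbb Z))\le C\{L+\theta\log(1/\theta)\}.$$

We shall apply these lemmas with

$$c_l=\sigma_n^{-1}\sum_{i=1}^nw_{ni}\psi_{i-l}.\tag{3.2}$$

By (A1), $S(\mathbb Z)$ then has the distribution of $S_n$, and so has variance $1$.

**Lemma 3.3.** *Assume* (A2) *and $\gamma_{3n}\to0$. Then $nw_n\ge1/C$, and the coefficients* (3.2) *satisfy*

$$\sup_lc_l^2\le Cw_n,\qquad Q(\mathbb Z)\le C,\qquad\sum_{l\le0}c_l^2\le Cw_n\log n.$$

## 4. Proof of Theorem 2.1

We first estimate $b_n$. By (A3), $u(k_0)<\infty$ for some fixed $k_0$, so $u(1)\le u(k_0)+2k_0Ee_0^2<\infty$. Since $u$ is nonincreasing and $nw_n\ge1/C$,

$$\frac1p\sum_{k=1}^pu(k)\le u(1)\frac qp+u(q)\le C\gamma_{1n}+u(q),\qquad w_n\le Cnw_n^2\le C\gamma_{1n}\gamma_{2n}.\tag{4.1}$$

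In particular $nw_n^2\to0$. Hence $w_n\log n\to0$ and $b_n\to0$.

Next we choose the blocks. Take $N\ge1$ with $\sum_{l>N}c_l^2\le w_n$, and let $B_0=\mathbb Z\setminus\{1,\dots,N\}$. Lemma 3.3 gives $Q(B_0)\le Cb_n^2$. By (3.1), the Cauchy-Schwarz inequality and Lemma 3.1 applied to $(|c_l|)$,

$$\Gamma(B_0,B_0^c)\le CQ(B_0)^{1/2}Q(\mathbb Z)^{1/2}\le Cb_n.\tag{4.2}$$

Given $a\in\{1,\dots,p\}$, cut $\{1,\dots,N\}$ between $l$ and $l+1$ whenever $l\equiv a\pmod p$. This produces intervals $B_1,\dots,B_M$ with at most $p$ points each. The proportion of values of $a$ that separate two indices $i,j$ is

$$\min\Big(1,\frac{|i-j|}p\Big)=\frac1p\sum_{k=1}^p\mathbf 1\{|i-j|\ge k\}.$$

Average over $a$ and use $|c_ic_j|\le(c_i^2+c_j^2)/2$. It follows that some $a$ satisfies

$$\sum_{\substack{m,m'\ge1\\m\ne m'}}\Gamma(B_m,B_{m'})\le\sum_{j=1}^Nc_j^2\cdot\frac1p\sum_{k=1}^pu(k)\le Cb_n.\tag{4.3}$$

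Fix this $a$. By (4.2) and (4.3), Lemma 3.2 applies for large $n$ with $\theta=C_1b_n$, for a constant $C_1\ge1$. For $m\ge1$ we have $Q(B_m)\le Cpw_n=C\gamma_{2n}$, so Lemma 3.1 gives

$$L\le C\sum_{m=0}^MQ(B_m)^{1+\alpha/2}\le Cb_n^r+C\gamma_{2n}^{\alpha/2}Q(\mathbb Z)\le C(b_n+\gamma_{2n}^{\alpha/2}).$$

This proves (2.1).

Finally, $\gamma_{2n}^{\alpha/2}$ equals $\gamma_{2n}^{\delta/2}$ or $\gamma_{2n}^{1/2}$, so it is at most $a_n$. By (4.1),

$$b_n\log(1/b_n)\le b_n^{1/2}\le C\big\{(\gamma_{1n}^{1/2}+\gamma_{2n}^{1/2})(\log n)^{1/4}+u^{1/2}(q)\big\}\le Ca_n.$$

Thus $\Delta(S_n)=O(a_n)$. $\square$

*Proof of Corollary 2.1.* Take $\delta=1$, $p=\lfloor n^{1/3}(\log n)^{2/3}\rfloor$ and $q=\lfloor\log n\rfloor$. Then (A3) holds and $b_n=O(1/p)$. By (2.1),

$$\Delta(S_n)=O\big((p/n)^{1/2}+p^{-1}\log p\big)=O\big(n^{-1/3}(\log n)^{1/3}\big).\qquad\square$$

## 5. Proofs of lemmas

We use Esseen's smoothing inequality (Feller [5], Chapter XVI, Section 3): if $X$ has mean zero and characteristic function $\varphi$, then for every $T>0$,

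$$\Delta(X)\le\frac1\pi\int_{-T}^T\big|\varphi(t)-\exp(-t^2/2)\big|\frac{dt}{|t|}+\frac4T.\tag{5.1}$$

The next lemma is a standard covariance inequality; see Newman [9, 10] and the result of Bulinski and Shabanovich recalled in [15, Lemma 2.2]. We include its proof.

**Lemma 5.1.** *For disjoint $I,J\subset\mathbb Z$ and real $t$,*

$$\big|E\exp\{\mathrm itS(I\cup J)\}-E\exp\{\mathrm itS(I)\}\,E\exp\{\mathrm itS(J)\}\big|\le4t^2\,\Gamma(I,J).$$

*Proof.* By $L^2$ convergence we may take $I,J$ finite. Let $F=f_1(S(I))$ and $G=f_2(S(J))$, where $f_1,f_2$ are real and $|t|$-Lipschitz. The variables $|t|S^*(I)\pm F$ are nondecreasing functions of $(e_i)_{i\in I}$, and $|t|S^*(J)\pm G$ are nondecreasing functions of $(e_j)_{j\in J}$.

Adding the NA inequalities for the signs $(+,+)$ and $(-,-)$ and using (3.1), we get $\operatorname{Cov}(F,G)\le t^2\Gamma(I,J)$. The same bound holds with $-G$ in place of $G$. Now let each of $f_1,f_2$ be $\cos(t\,\cdot)$ or $\sin(t\,\cdot)$. $\square$

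*Proof of Lemma 3.2.* Let $\varphi$ and $\varphi_m$ be the characteristic functions of $S(\mathbb Z)$ and $S(B_m)$, and put

$$v_m=ES(B_m)^2,\qquad\beta_m=E|S(B_m)|^r,\qquad h_m(t)=\exp(-v_mt^2/2).$$

Expanding $ES(\mathbb Z)^2=1$ shows that $v=\sum_mv_m$ satisfies $|v-1|\le\theta\le1/2$. Since $\Delta\le1$, we may assume $24L\le1$. Set $T=\min\{(24L)^{-1/\alpha},1/\theta\}$. We fix $|t|\le T$ and omit the argument $t$.

*Step 1: a product bound.* For real $y$, both $|\exp(\mathrm iy)-1-\mathrm iy+y^2/2|$ and $|\exp(-y^2/2)-1+y^2/2|$ are at most $\min(y^2,|y|^3)\le|y|^r$. Also $v_m^{r/2}\le\beta_m$. So $\varphi_m$ and $h_m$ both lie within $|t|^r\beta_m$ of $1-v_mt^2/2$. Consequently $|\varphi_m-h_m|\le2|t|^r\beta_m$, and

$$d_m:=1-\max(|\varphi_m|,h_m)\ge1-h_m-2|t|^r\beta_m\ge v_mt^2/2-3|t|^r\beta_m.$$

Summing gives $\sum_md_m\ge t^2/4-3|t|^rL\ge t^2/8$. Since $0\le d_m\le1$, it follows that for every $m$,

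$$\prod_{j\ne m}(1-sd_j)\le\exp(1-st^2/8),\qquad0\le s\le1.\tag{5.2}$$

*Step 2: telescoping in a random order.* Let $\prec$ be any linear order on $\{0,\dots,M\}$, and let $J_m=\bigcup_{j\succ m}B_j$. Splitting off the blocks one at a time in this order gives

$$\varphi-\prod_m\varphi_m=\sum_m\Big(\prod_{j\prec m}\varphi_j\Big)\Big[E\exp\{\mathrm itS(B_m\cup J_m)\}-\varphi_mE\exp\{\mathrm itS(J_m)\}\Big].$$

By Lemma 5.1 and $J_m\subset B_m^c$,

$$\Big|\varphi-\prod_m\varphi_m\Big|\le4t^2\sum_m\Gamma(B_m,B_m^c)\prod_{j\prec m}(1-d_j).$$

Only the last product depends on the order. Take independent uniform variables $U_0,\dots,U_M$ on $[0,1]$, and let $j\prec m$ mean $U_j<U_m$. Given $U_m=s$, the other indices precede $m$ independently, each with probability $s$. The conditional mean of the last product is therefore the left side of (5.2). Taking expectations, we obtain

$$\Big|\varphi-\prod_m\varphi_m\Big|\le4\theta t^2\int_0^1\exp(1-st^2/8)\,ds\le C\theta\min(t^2,1).\tag{5.3}$$

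*Step 3: smoothing.* Replace the factors $\varphi_m$ by $h_m$ one at a time, and use (5.2) with $s=1$:

$$\Big|\prod_m\varphi_m-\exp(-vt^2/2)\Big|\le\sum_m|\varphi_m-h_m|\prod_{j\ne m}(1-d_j)\le2L|t|^r\exp(1-t^2/8).$$

The mean value theorem gives $|\exp(-vt^2/2)-\exp(-t^2/2)|\le\theta t^2\exp(-t^2/4)$. Insert these two bounds and (5.3) into (5.1). Since $T\le1/\theta$ and $1/T\le24L+\theta$,

$$\Delta(S(\mathbb Z))\le C\theta\int_0^{1/\theta}\min(t,1/t)\,dt+C(L+\theta)\le C\{L+\theta\log(1/\theta)\}.\qquad\square$$

*Proof of Lemma 3.1.* Up to the constant, this lemma follows from Shao [13]. We give a direct proof by a Taylor expansion of the kind used by Rio [11].

Suppose first that $I$ is finite and the $c_l$ are nonnegative. List the terms of $S(I)$ as $X_1,X_2,\dots$, let $W_0=0,W_1,\dots$ be their partial sums, and put $K=\max_j\|W_j\|_r$. Taylor's formula for $f(y)=|y|^r$ gives

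$$Ef(W_j)-Ef(W_{j-1})=E[f'(W_{j-1})X_j]+\int_0^1(1-s)E[f''(W_{j-1}+sX_j)X_j^2]\,ds.$$

The first term on the right is nonpositive by NA, because $f'$ is increasing and $EX_j=0$. In the second, $f''(y)\le6|y|^\alpha$, and $\|W_{j-1}+sX_j\|_r\le K$ by convexity of the norm. Hölder's inequality bounds this term by $3K^\alpha\|X_j\|_r^2$. Summing up to an index where the maximum $K$ is attained gives $K^r\le3K^\alpha\sum_j\|X_j\|_r^2$. Hence $K^2\le3\|e_0\|_r^2Q(I)$.

For coefficients of both signs, split $I$ according to sign and use $\sqrt y+\sqrt z\le\sqrt{2(y+z)}$. Infinite $I$ follows by $L^r$ convergence. $\square$

*Proof of Lemma 3.3.* Put $\lambda=w_n/\sigma_n$. By (A2), $\lambda^2\le Cw_n$ and $\lambda/\sigma_n\le C$. From (3.2),

$$\sup_l|c_l|\le C\lambda,\qquad\sum_l|c_l|\le C\sigma_n^{-1}\sum_{i=1}^n|w_{ni}|\le C\min(\sigma_n^{-1},n\lambda).$$

The first bound gives $\sup_lc_l^2\le Cw_n$, and the product of the two gives $Q(\mathbb Z)\le C\min(1,nw_n)$. By Lemma 3.1, $1=ES(\mathbb Z)^2\le CQ(\mathbb Z)$, so $nw_n\ge1/C$.

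Since $(\gamma_{3n})$ is bounded, $\sum_{|j|>k}|\psi_j|\le C(1+k)^{-1/2}$ for all $k\ge0$. If $l\le0$, every index $i-l$ in (3.2) exceeds $|l|$, so $|c_l|\le C\lambda(1+|l|)^{-1/2}$. Splitting the sum at $l=-n^2$, we get

$$\sum_{l\le0}c_l^2\le C\lambda^2\sum_{k=1}^{n^2}\frac1k+\frac{C\lambda}n\sum_l|c_l|\le C\lambda^2\log n\le Cw_n\log n.\qquad\square$$

## References

[1] T. Birkel, *On the convergence rate in the central limit theorem for associated processes*, Ann. Probab. **16** (1988), no. 4, 1685–1698.

[2] E. Bolthausen, *Exact convergence rates in some martingale central limit theorems*, Ann. Probab. **10** (1982), no. 3, 672–688.

[3] H. Deng and C.-H. Zhang, *Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors*, Ann. Statist. **48** (2020), no. 6, 3643–3671.

[4] L. Ding, P. Chen, and Y. Li, *Berry-Esseen bounds of weighted kernel estimator for a nonparametric regression model based on linear process errors under a LNQD sequence*, J. Inequal. Appl. (2018), doi:10.1186/s13660-017-1604-8.

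[5] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, New York, 1971.

[6] K. Joag-Dev and F. Proschan, *Negative association of random variables, with applications*, Ann. Statist. **11** (1983), no. 1, 286–295.

[7] H.-Y. Liang and Y.-Y. Li, *A Berry-Esseen type bound of regression estimator based on linear process errors*, J. Korean Math. Soc. **45** (2008), no. 6, 1753–1767.

[8] S. Louhichi, *Rates of convergence in the CLT for some weakly dependent random variables*, Teor. Veroyatnost. i Primenen. **46** (2001), no. 2, 345–364.

[9] C. M. Newman, *Normal fluctuations and the FKG inequalities*, Comm. Math. Phys. **74** (1980), no. 2, 119–128.

[10] C. M. Newman, *Asymptotic independence and limit theorems for positively and negatively dependent random variables*, Inequalities in Statistics and Probability, IMS Lecture Notes Monogr. Ser. **5** (1984), 127–140.

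[11] E. Rio, *Moment inequalities for sums of dependent random variables under projective conditions*, J. Theoret. Probab. **22** (2009), no. 1, 146–163.

[12] G. G. Roussas, L. T. Tran, and D. A. Ioannides, *Fixed design regression for time series: asymptotic normality*, J. Multivariate Anal. **40** (1992), no. 2, 262–291.

[13] Q. M. Shao, *A comparison theorem on moment inequalities between negatively associated and independent random variables*, J. Theoret. Probab. **13** (2000), no. 2, 343–356.

[14] L. Tran, G. Roussas, S. Yakowitz, and B. T. Van, *Fixed-design regression for linear time series*, Ann. Statist. **24** (1996), no. 3, 975–991.

[15] N. Wiroonsri, *Stein's method for negatively associated random variables with applications to second order stationary random fields*, arXiv:1710.03106.

[16] T. E. Wood, *A Berry-Esseen theorem for associated random variables*, Ann. Probab. **11** (1983), no. 4, 1042–1047.

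[17] S. C. Yang, *Uniformly asymptotic normality of the regression weighted estimator for negatively associated samples*, Statist. Probab. Lett. **62** (2003), no. 2, 101–110.

[18] M. Zhilova, *Sharp Berry-Esseen inequalities over ellipsoids*, arXiv:2612.00195.
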